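# The Power of Affine Policies and Small Scenario Trees in Multi-stage Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

We study $K$-stage adaptive linear optimization with continuous decisions, a worst-case objective, and $m$ nonnegative uncertain right-hand sides, allowing the uncertainty to be coupled across stages. For convex uncertainty sets, we show that the worst-case approximation ratio of affine policies is $\Theta(m^{1-1/K})$, with absolute constants. For convex sets of Minkowski symmetry at least $s$, it is $\Theta(\min\{1/s,\,m^{1-1/K}\})$. The exponent $1-1/K$ is attained in polynomial time on polyhedral instances. For each fixed $K$, no polynomial-time algorithm improves it when the uncertainty set and the certain constraints are given by separation oracles. We then show that the dependence on $K$ disappears if the uncertainty set may be preprocessed without a time limit. Every finite or convex uncertainty set, and every uncertainty network, contains a scenario tree of quasi-polynomial size that approximates all instances over that set within a factor $O(\sqrt m)$, for any number of stages. This is an existence result, and its exponent $1/2$ is optimal.

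Key words: robust optimization; multi-stage adaptive optimization; affine policies; scenario trees; finite adaptability

MSC2000 Subject Classification: Primary: 90C47; Secondary: 90C60, 94A17

## 1. Introduction.

In a multi-stage adaptive optimization problem, each decision may depend on the uncertain parameters observed so far. Optimizing over all such policies is intractable in general (Ben-Tal et al. [4]). One therefore restricts the policies or the scenarios, and it is important to know how much the restriction costs.

Bertsimas, Goyal and Sun [7] gave a geometric answer for problems with $m$ nonnegative right-hand sides. In their model, the uncertainty follows a path in a network of convex sets. If each set has symmetry at least $s$, preparing one plan for each path loses at most a factor $1+1/s$. This is a strong guarantee for symmetric sets. In general, however, the factor is $m+1$, and the number of plans is exponential in the horizon.

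More is known for two stages. Under sign conditions on the data, Bertsimas and Goyal [6] show that affine policies give an $O(\sqrt m)$-approximation and that the exponent $1/2$ is best possible. Bertsimas and Bidkhori [5], Ben-Tal et al. [3], and El Housni and Goyal [10] obtain better bounds for affine or piecewise affine policies on particular sets. For several stages, Bertsimas et al. [8] prove that affine policies are optimal in a one-dimensional model.

The closest work to ours is by Thomä et al. [19], who give a multi-stage $O(\sqrt m)$-approximation when the uncertainty set is convex and *down-monotone*. With two stages, down-monotonicity can be assumed freely, since a smaller demand is easier to serve. With three or more stages it is a real restriction, although it is presented as without loss of generality in [19]. An early observation is also a forecast, and lowering it erases information. Section 4.3 gives an example where passing to the down-monotone hull multiplies the optimal cost by $\Omega(m^{1-2/K})$. To the best of our knowledge, no $o(m)$ guarantee was known for general convex sets with $K\ge3$.

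In this paper, we remove this restriction and find two different answers. For affine policies and for oracle algorithms, the correct exponent is $1-1/K$. For small scenario trees that depend only on the uncertainty set, it is $1/2$ for every horizon.

Several of our tools come from earlier work. We approximate an uncertainty set by a dominating one, as in [3, 19] and in the scenario reduction of Goerigk and Khosravi [12]. Our covering procedure follows the greedy idea of [6]. Our oracle bound combines the hidden-set method (see Goemans et al. [11]) with the nested sets and rising prices studied by Gupta et al. [14]. The scenario trees come from a causal coupling in the sense of Backhoff et al. [2]. Its analysis uses the chain rule behind the conservation law for directed information (Massey and Massey [17]).

## 2. Models and preliminaries.

### 2.1 The multi-stage model.

Let $K\ge2$ and $T=K-1$. A scenario $\xi=(\xi_1,\dots,\xi_T)$ belongs to a nonempty compact set $\mathcal U\subset\mathbb R^d$, and the block $\xi_t$ is revealed in Stage $t+1$. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. A *policy* is a map $y=(y_0,\dots,y_T)$ on $\mathcal U$ such that $y_t(\xi)$ depends only on $\xi_{[t]}$. We consider

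$$
z(\mathcal U)=\inf_{y}\ \sup_{\xi\in\mathcal U}\ c^\top y(\xi)
\quad\text{s.t.}\quad Ay(\xi)\ge b(\xi),\quad y(\xi)\in\mathcal C,\quad\forall \xi\in\mathcal U. \tag{2.1}
$$

Here $b:\mathbb R^d\to\mathbb R^m$ is affine and nonnegative on $\mathcal U$, and the polyhedral cone $\mathcal C$ describes the certain constraints. The entries of $A$ and $c$ may have any sign. We assume that $z(\mathcal U)$ is finite. It is then nonnegative, because feasible policies can be scaled up. The optimal value over affine policies is denoted $z_{\rm Aff}$.

For the upper bounds, we move the rows with $b_i\equiv0$ into $\mathcal C$ and scale the others so that

$$\max_{\xi\in\mathcal U}b_i(\xi)=1,\qquad i\in[m]:=\{1,\dots,m\}. \tag{2.2}$$

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_R$ for the indicator of a set $R$, $e_i$ for a unit vector, and $a(R)=\sum_{i\in R}a_i$.

Model (2.1) contains the adaptive problem with right-hand side uncertainty of [7]. There, $\xi_t$ consists of one of $N_t$ node labels and a vector $b_t$ from a compact convex subset of $\mathbb R^m_+$ attached to that node. The labels form a path in a directed network, and $b(\xi)=\sum_tb_t$. We call such a set $\mathcal U$ an *uncertainty network*.

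The model also contains the constraints $Ax\ge D\xi+f$ of [19], where $D,f,\xi\ge0$. Introduce last-stage variables $(u,u_0)\ge(\xi,1)$ and place $Ax\ge Du+fu_0$ in $\mathcal C$. Then $m=d+1$.

In the *oracle model*, $A,b,c$ are given explicitly. The set $\mathcal U$ is a rational polytope and $\mathcal C$ is a rational cone. Both are given by separation oracles, with a bound on the encoding length of their defining inequalities.

### 2.2 Blending contingency plans.

For a finite set $S\subseteq\mathcal U$, the value $z(S)$ is that of a linear program on the scenario tree formed by $S$. Its solution assigns a plan to each scenario in $S$. A finitely adaptable policy selects one plan from a list. We allow nonnegative combinations of the plans.

**Definition 2.1** An *$\alpha$-blending of $\mathcal U$ by $S$* is a family of functions $w_\eta:\mathcal U\to\mathbb R_+$, $\eta\in S$, such that:

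(i) $\sum_\eta w_\eta(\xi)=\alpha$ for all $\xi\in\mathcal U$;

(ii) for every $t$ and every history $h$, the sum $\sum_{\eta:\,\eta_{[t]}=h}w_\eta(\xi)$ depends only on $\xi_{[t]}$;

(iii) $\sum_\eta w_\eta(\xi)\,b(\eta)\ge b(\xi)$ for all $\xi\in\mathcal U$.

This definition involves only $\mathcal U$ and $b$.

**Lemma 2.1** *If $\mathcal U$ has an $\alpha$-blending by $S$, then $z(S)\le z(\mathcal U)\le\alpha z(S)$ for all $A,c,\mathcal C$.*

PROOF. The first inequality follows by restricting policies to $S$. For the second, take a feasible policy $\hat y$ on $S$ and let

$$y(\xi)=\sum_{\eta\in S}w_\eta(\xi)\,\hat y(\eta). \tag{2.3}$$

Grouping the terms of $y_t$ by $\eta_{[t]}$ and using (i) and (ii) shows that $y$ is a policy. It takes values in $\mathcal C$, and it satisfies $Ay(\xi)\ge b(\xi)$ by (iii). By (i), its cost is at most $\alpha\max_\eta c^\top\hat y(\eta)$. □

### 2.3 Symmetry and random subsets.

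For convex $\mathcal U$, the symmetry $\mathbf{sym}(\mathcal U)$ is the largest $s\le1$ for which some $\xi^0\in\mathcal U$ satisfies $\xi^0+s(\xi^0-\xi)\in\mathcal U$ for all $\xi\in\mathcal U$. Nonnegativity of $b$ gives $(1+1/s)\,b(\xi^0)\ge b(\xi)$. Hence a static solution is a $(1+1/s)$-approximation, as shown in [7].

Our lower bounds use the following standard estimate.

**Lemma 2.2** *Let $a\in\mathbb R^m_+$ and $L\ge2$, and let $R$ be a uniformly random $r$-subset of $[m]$. Then*
$$\Pr\big[a(R)>L\big(\|a\|_\infty+r\,\mathbf 1^\top a/m\big)\big]\le\exp(-L).$$

PROOF. We may assume $\|a\|_\infty=1$. Let $\mu=r\,\mathbf 1^\top a/m$. Comparison with sampling with replacement [15, Theorem 4] gives $\mathbb E\exp(a(R))\le\big(\frac1m\sum_i\exp(a_i)\big)^r\le\exp(2\mu)$. Now apply Markov's inequality. □

## 3. Our contributions.

**Affine policies.** For every convex uncertainty set, we show that

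$$z_{\rm Aff}\le\frac K{K-1}\,m^{1-1/K}\,z(\mathcal U).$$

For every $m$ and $K$, we give a covering instance with ratio at least $m^{1-1/K}/4$. The worst-case ratio is therefore of order $m^{1/2}$ for two stages, $m^{2/3}$ for three, and $m$ once $K\ge\log_2m$. We also show that the static bound $1+1/s$ of [7] is optimal up to a constant, even among affine policies, whenever $1/s\le m^{1-1/K}$.

**The threshold for oracle algorithms.** Our affine policy can be computed in polynomial time in the oracle model. When $m$ is a $K$th power, we show that a randomized algorithm making $N$ oracle calls cannot approximate the optimal value within a factor smaller than $\Omega\big(m^{1-1/K}/(K\ln^2(Nm))\big)$. This bound needs no complexity assumption.

**Scenario trees.** Every finite set, convex set, or uncertainty network has an $O(\sqrt m)$-blending by a small set of its own scenarios. For a convex set in $\mathbb R^d$, it suffices to use

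$$(mK)^{O(\ln^3m)}\cdot d\ln(2d)$$

scenarios. For fixed $K$, polynomially many suffice. Once the tree is known, a single linear program gives an $O(\sqrt m)$-approximate value and first-stage decision for any $A,c,\mathcal C$. For the adaptive network model of [7], this reduces the general factor from $m+1$ to $O(\sqrt m)$, and the number of plans from exponential to quasi-polynomial, provided that plans may be blended. We do not claim that the tree or the weights can be computed efficiently. In the oracle model with fixed $K\ge3$, our lower bound rules out a polynomial-time construction of the tree.

**Outline.** Section 4 treats affine policies, Section 5 proves the oracle bound, and Section 6 treats scenario trees. An estimate needed in Section 6 is proved in Appendix A.

## 4. Affine policies.

**Theorem 4.1** *Every convex $\mathcal U$ has an $\alpha$-blending by at most $m^2$ scenarios, with affine weights and*
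$$\alpha\le\frac K{K-1}\,m^{1-1/K}.$$
*Consequently $z_{\rm Aff}\le\alpha z(\mathcal U)$. In the oracle model, an affine policy with this guarantee can be computed in polynomial time.*

### 4.1 Algorithm.

For nonempty $J\subseteq[m]$ and $0\le t\le T$, let

$$\kappa_t(J)=\max_{\theta,\,(\eta^i)_{i\in J}}\Big\{\sum_{i\in J}b_i(\eta^i)\ :\ \eta^i\in\mathcal U,\ \ \eta^i_{[t]}=\theta\ \ \forall i\in J\Big\}. \tag{4.1}$$

This measures how many demands in $J$ can remain individually possible after $t$ observations. Set $\kappa_K(J)=1$. By (2.2),

$$|J|=\kappa_0(J)\ge\kappa_1(J)\ge\dots\ge\kappa_T(J)\ge\kappa_K(J)=1.$$

Some $t\in[K]$ therefore satisfies

$$\kappa_{t-1}(J)/\kappa_t(J)\ge|J|^{1/K}. \tag{4.2}$$

We combine a primal solution of (4.1) at time $t-1$ with a dual solution at time $t$.

**Lemma 4.1** *For every nonempty $J$, there are nonnegative affine weights on at most $|J|$ scenarios, and numbers $a_i\ge0$, $i\in J$, with the following properties. The weights satisfy (i) with $\alpha=1$ and (ii), and*
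$$\sum_{i\in J}a_i\ge|J|^{1/K},\qquad\sum_\eta w_\eta(\xi)b_i(\eta)\ge a_ib_i(\xi)\quad\forall i\in J,\ \xi\in\mathcal U.$$

PROOF. Choose $t$ satisfying (4.2), and let $(\eta^i)$ be optimal for $\kappa_{t-1}(J)$. If $t=K$, all the $\eta^i$ equal one scenario $\eta$. Give it weight one and let $a_i=b_i(\eta)$. The claim follows because $b_i(\xi)\le1$.

Suppose $t\le T$. Taking all scenarios equal to one relative interior point of $\mathcal U$ is feasible for the problem defining $\kappa_t(J)$. Strong duality therefore holds with attainment [18, Theorem 28.2]: there are multipliers $\lambda_i$ such that

$$\kappa_t(J)=\sup_{\theta,\ \zeta^i\in\mathcal U}\ \sum_{i\in J}\Big(b_i(\zeta^i)-\lambda_i^\top(\zeta^i_{[t]}-\theta)\Big).$$

Since $\theta$ is free, $\sum_i\lambda_i=0$. Define

$$\ell_i(\xi_{[t]})=\lambda_i^\top\xi_{[t]}+\max_{\zeta\in\mathcal U}\big(b_i(\zeta)-\lambda_i^\top\zeta_{[t]}\big).$$

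Then $\ell_i\ge b_i\ge0$ on $\mathcal U$, and $\sum_{i\in J}\ell_i\equiv\kappa_t(J)$.

Give $\eta^i$ the weight $\ell_i(\xi_{[t]})/\kappa_t(J)$, adding weights when scenarios coincide. The weights sum to one. Condition (ii) holds before time $t$ because the $\eta^i$ share their first $t-1$ blocks. It holds from time $t$ on because the weights depend only on $\xi_{[t]}$. Finally, take $a_i=b_i(\eta^i)/\kappa_t(J)$ and use (4.2). □

The algorithm maintains the fraction $r_i$ of demand $i$ that is still uncovered. Initially $r=\mathbf 1$ and all weights are zero. While $J=\{i:r_i>0\}$ is nonempty, it performs the following steps.

1. Apply Lemma 4.1 to $J$.
2. Let $\gamma=\min\{r_i/a_i:i\in J,\ a_i>0\}$.
3. Add $\gamma$ times the new weights to the current weights, and replace $r_i$ by $r_i-\gamma a_i$ for $i\in J$.

It then solves (2.1) on the set $S$ of scenarios used, and returns the policy (2.3).

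### 4.2 Proof of Theorem 4.1.

Each iteration removes an element of $J$. Hence there are at most $m$ iterations, and $|S|\le m^2$. Conditions (i) and (ii) are preserved under addition, and (iii) holds when $r=0$.

Suppose an iteration reduces $\mathbf 1^\top r$ from $\sigma$ to $\sigma'$. Since $\sigma\le|J|$,

$$\gamma=\frac{\sigma-\sigma'}{\sum_{i\in J}a_i}\le\frac{\sigma-\sigma'}{\sigma^{1/K}}\le\int_{\sigma'}^{\sigma}x^{-1/K}\,dx.$$

Summing gives $\alpha\le\int_0^mx^{-1/K}dx=\frac K{K-1}m^{1-1/K}$. The policy (2.3) is affine because the weights are.

In the oracle model, all the optimization problems used are linear programs of polynomial dimension. Optimal primal solutions, and optimal dual solutions supported on inequalities returned by the oracle, can be found in polynomial time [13, Sections 6.4–6.5]. This supplies the $\eta^i$ and $\lambda_i$. The step lengths $\gamma$ solve a triangular system whose coefficients are the numbers $a_i$, so they also have polynomial encoding length. □

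### 4.3 Tightness of the bound.

**Theorem 4.2** *For all $m\ge1$ and $K\ge2$, there is an instance with $A,c\ge0$ and $\mathcal C$ the nonnegative orthant such that*
$$z_{\rm Aff}\ge\tfrac14\,m^{1-1/K}z(\mathcal U)>0.$$
*Its uncertainty set is a polytope with fewer than $2Km$ vertices and symmetry at least $m^{-(1-1/K)}$.*

PROOF. Let $\delta=m^{-1/K}$ and $G=\delta^{-T}=m\delta=m^{1-1/K}$. Each block $\xi_t\in\mathbb R^m$ is a forecast of $\xi_T$. For $i\in[m]$ and $t\in[T]$, define

$$v^i=(e_i,\dots,e_i),\qquad u^{t,i}=\delta^t(\underbrace{e_i,\dots,e_i}_{t},0,\dots,0).$$

Let $\mathcal U=\mathrm{conv}\{v^i,\pm u^{t,i}\}$ and $b(\xi)=\xi_T+\delta^T\mathbf 1\ge0$. Since $-\delta^Tv^i=-u^{T,i}$, we have $-\delta^T\mathcal U\subseteq\mathcal U$. Thus $\mathbf{sym}(\mathcal U)\ge1/G$.

With a scalar first-stage variable $x$, consider

$$\min\ \max_{\xi\in\mathcal U}\ Gx+\sum_{t=1}^T\delta^{1-t}\,\mathbf 1^\top y_t\quad\text{s.t.}\quad x\mathbf 1+\sum_{t=1}^Ty_t\ge b(\xi),\qquad x,y_t\ge0.$$

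The policy $x=\delta^T$, $y_t=(\xi_t-\xi_{t-1})_+$, with $\xi_0=0$, is feasible. Its first-stage cost is one. Its remaining cost is convex in $\xi$. That cost equals $1$ at $v^i$, equals $\delta^t$ at $u^{t,i}$, and is at most $1$ at $-u^{t,i}$. Hence $0<z(\mathcal U)\le2$.

Now take a feasible affine policy. The first $t$ blocks of $(\delta^tv^i-u^{t,i})/(1+\delta^t)$ vanish, so

$$y_{t,i}(0)=\frac{\delta^t\,y_{t,i}(v^i)+y_{t,i}(-u^{t,i})}{1+\delta^t}\ge\frac{\delta^t}2\,y_{t,i}(v^i).$$

Feasibility at $v^i$ gives $\sum_ty_{t,i}(v^i)\ge1-x$. The cost at $\xi=0$ is therefore at least $Gx+\frac12\delta m(1-x)\ge G/2$. □

**Corollary 4.1** *Let $0<s\le1$. Let $\Gamma$ be the supremum of $z_{\rm Aff}/z(\mathcal U)$ over $K$-stage instances with $m$ right-hand sides, $z(\mathcal U)>0$, and convex $\mathcal U$ of symmetry at least $s$. Then*
$$\tfrac18\min\{1/s,\ m^{1-1/K}\}\le\Gamma\le2\min\{1/s,\ m^{1-1/K}\}.$$

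PROOF. The upper bound combines Theorem 4.1 with Section 2.3. For the lower bound, apply Theorem 4.2 with $\min\{m,\lfloor s^{-K/(K-1)}\rfloor\}$ right-hand sides, and repeat a constraint to reach $m$. □

The same instance shows the effect of down-monotonicity. Translate block $t$ by $\delta^t\mathbf 1$, so that the set is nonnegative and $b$ is its last block. The down-monotone hull contains $(0,\dots,0,e_i)$ for every $i$. On the common history of these scenarios, let $p$ be the smallest stock of any item before the last stage. The worst-case cost is at least

$$Gp+\delta^{1-T}(1-p)_+\ge m^{1-2/K},$$

whereas the optimal cost on the original set is at most $2$.

## 5. A lower bound for oracle algorithms.

In this section, we show that the exponent $1-1/K$ cannot be improved by any polynomial-time method in the oracle model.

**Theorem 5.1** *Let $m=k^K$ for an integer $k\ge2$, and let $N\ge1$. Consider a randomized algorithm that makes at most $N$ oracle calls on $K$-stage instances with $m$ right-hand sides, $d=(K-1)m$, and $K(m+1)$ variables. Suppose that on each such instance it returns a number in $[z(\mathcal U),\beta z(\mathcal U)]$ with probability at least $2/3$. Then*
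$$\beta\ge\frac{m^{1-1/K}}{2K\lceil\ln(4Nm)\rceil^2}.$$

PROOF. Let $L=\lceil\ln(4Nm)\rceil$, and let $r_t=k^{K-t}$ for $0\le t\le T$. We construct a cheap instance and a random expensive instance. In both, the decisions at time $t$ are $y_t\in\mathbb R^m$ and $u_t\in\mathbb R$. The objective is $\sum_{t=0}^Tu_t$, and the uncertain constraint is $\sum_{t=0}^Ty_t\ge\xi_T$.

*The cheap instance.* The set $\mathcal U_0$ is defined by $\mathbf 1\ge\xi_1\ge\dots\ge\xi_T\ge0$ and

$$\xi_t(I)\le L\,(1+|I|\,r_t/m),\qquad I\subseteq[m],\ t\in[T]. \tag{5.1}$$

The cone $\mathcal C_0$ is defined by $y_t\ge0$ and

$$u_t\ge L\,\big(y_{t,i}/r_t+\mathbf 1^\top y_t/m\big),\qquad i\in[m],\ 0\le t\le T. \tag{5.2}$$

Let $\tau_t=Lr_t/m$, and consider

$$y_0=\tau_T\mathbf 1,\qquad y_{t,i}=\min\{(\xi_{t,i}-\tau_t)_+,\ \tau_{t-1}-\tau_t\}\quad(t\ge1).$$

The order at time $t$ covers the part of the demand between $\tau_t$ and $\tau_{t-1}$, because $\xi_t\ge\xi_T$. Since $\tau_0\ge1$, the whole demand is covered.

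For $t\ge1$, applying (5.1) to $I=\{i:\xi_{t,i}>\tau_t\}$ gives $\mathbf 1^\top y_t\le L$. Also $y_{t,i}/r_t\le Lk/m$. Thus $u_t=2L^2k/m$ satisfies (5.2), and the same value works for $t=0$. The optimal value satisfies

$$z_0\le2KL^2k/m.$$

*The expensive instance.* Label the items by a uniformly random bijection $[m]\to[k]^K$. For $0\le t\le T$, a *cell of level $t$* is the set of items whose first $t$ digits have prescribed values. Each cell of level $t$ is a uniformly random $r_t$-subset, and there are fewer than $m$ cells in total. A chain of cells $R_0\supset R_1\supset\dots\supset R_T$ defines the scenario $(\mathbf 1_{R_1},\dots,\mathbf 1_{R_T})$.

Obtain $\mathcal U_1$ from $\mathcal U_0$ by deleting every inequality (5.1) that some chain scenario violates. Obtain $\mathcal C_1$ from $\mathcal C_0$ by adding

$$u_t\ge y_t(R)/r_t\qquad\text{for every cell $R$ of level $t$},\ 0\le t\le T. \tag{5.3}$$

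Run any feasible policy on a uniformly random chain. Given $R_0,\dots,R_t$, the vector $y_t$ is fixed, and each item of $R_t$ belongs to $R_T$ with probability $r_T/r_t$. Hence

$$\mathbb E\sum_tu_t\ge\mathbb E\sum_t\frac{y_t(R_t)}{r_t}=\mathbb E\sum_t\frac{y_t(R_T)}{r_T}\ge1.$$

So the optimal value $z_1$, which is finite, is at least $1$ for every labeling.

*Comparing the oracles.* Each oracle returns the first violated inequality in a fixed order, with the inequalities (5.3) placed last. Fix a query.

The oracles for $\mathcal U_0$ and $\mathcal U_1$ differ only if the inequality returned for $\mathcal U_0$ has been deleted. By Lemma 2.2 with $a=\mathbf 1_I$, this has probability at most $m\exp(-L)$.

The oracles for $\mathcal C_0$ and $\mathcal C_1$ differ only if the query lies in $\mathcal C_0$ and violates (5.3). By (5.2) and Lemma 2.2 with $a=y_t$, this also has probability at most $m\exp(-L)$.

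Run the algorithm on both instances with the same random bits. Its queries on the cheap instance are independent of the labeling. The two runs therefore coincide with probability at least $1-Nm\exp(-L)\ge3/4$. With probability at least $1/12$, they coincide and are both correct. It follows that $\beta z_0\ge1$, which proves the theorem. □

## 6. Small scenario trees.

We now turn to the existence of blendings with nonlinear weights. Throughout this section $m\ge2$, and all implicit constants are absolute.

**Theorem 6.1** *Let $\mathcal U$ be finite, with any number $K$ of stages. Then $\mathcal U$ has*

*(a) a $(\sqrt m+1)$-blending by $O\big(m^{K+2}\ln(m|\mathcal U|)\big)$ scenarios;*

*(b) a $(3\sqrt m+1)$-blending by $(mK)^{O(\ln^3m)}\ln(m|\mathcal U|)$ scenarios.*

Section 6.4 extends the theorem to convex sets and uncertainty networks.

### 6.1 Reduction to a distribution on scenarios.

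Call $\varphi:\mathcal U\to\mathcal U$ *nonanticipative* if $\varphi(\xi)_{[t]}$ depends only on $\xi_{[t]}$ for every $t$. Its *size* is $|\varphi(\mathcal U)|$. Placing unit weight on $\varphi(\xi)$ satisfies conditions (i) and (ii). Let

$$\Omega=\{(\xi,i)\in\mathcal U\times[m]:b_i(\xi)\ge1/m\}.$$

**Proposition 6.1** *For every random pair $(X,V)$ with values in $\Omega$, there is a nonanticipative map $\varphi$ of size at most $M$ such that*
$$\mathbb E\,\frac{b_V(\varphi(X))}{b_V(X)}\ge\frac1\beta.$$
*This holds for each of the following choices:*

*(a) $\beta=\sqrt m$ and $M=m^T$;*

*(b) $\beta=3\sqrt m$ and $M=m(mT)^r$, where $r=5000\lceil\ln m\rceil^3$.*

PROOF OF THEOREM 6.1. There are finitely many nonanticipative maps. By Proposition 6.1 and the minimax theorem, some distribution on maps of size at most $M$ satisfies

$$\mathbb E\,b_i(\varphi(\xi))\ge b_i(\xi)/\beta\qquad\forall(\xi,i)\in\Omega.$$

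We sparsify this distribution by sampling, as in Althöfer [1]. Draw $n=\lceil\beta^2m^2\ln(m|\mathcal U|)\rceil$ independent maps. Since $0\le b_i\le1$, Hoeffding's inequality [15] and a union bound show that, with positive probability,

$$\frac\beta n\sum_{l=1}^nb_i(\varphi_l(\xi))\ge b_i(\xi)-\frac1m\qquad\forall(\xi,i)\in\Omega.$$

The same inequality is trivial outside $\Omega$. Place weight $\beta/n$ on each $\varphi_l(\xi)$. For each $i$, also place the constant weight $1/m$ on a scenario with $b_i=1$. This is a $(\beta+1)$-blending by at most $nM+m$ scenarios. □

### 6.2 Proof of Proposition 6.1(a).

We ignore items $j$ with $\Pr[V=j]=0$. Let $P_j$ be the law of $X$ given $V=j$. We use the same symbol for its marginals and conditional laws. Let $p_t(j)=\Pr[V=j\mid X_{[t]}]$, regarded as a function of the history.

A *guided walk* reads an input $\xi$ and produces a scenario $\eta$. It starts with a guide $J_0\sim p_0$. At time $t$, it chooses a guide $J_t$ with $P_{J_t}(\eta_{[t-1]})>0$, using only $\xi_{[t]}$, its own past, and fresh random bits. It then draws

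$$\eta_t\sim P_{J_t}(\cdot\mid\eta_{[t-1]}).$$

Keeping the previous guide is always allowed, and the output always lies in $\mathcal U$. If a rule below becomes undefined because a history or a normalizing constant has zero mass, the walk keeps its guide from then on.

**Lemma 6.1** *A guided walk is a mixture of nonanticipative maps of size at most $m^T$. If it changes its guide at most $r$ times, the sizes are at most $m(mT)^r$.*

PROOF. For every history $h$ and item $j$ with $P_j(h)>0$, draw in advance an independent successor from $P_j(\cdot\mid h)$. Let the walk use these successors. Its law is unchanged, because it reads only one successor at each depth. Now fix the successors and all other random bits. The resulting map is nonanticipative, and its output is determined by $(J_1,\dots,J_T)$. Counting these sequences gives both bounds. □

To analyze a walk, let $Y$ be a conditionally independent copy of $X$ given $V$. Thus $(X,Y,V)$ and $(Y,X,V)$ have the same law. For any function $f\ge0$ that is positive on the support of $(X,Y)$,

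$$
\mathbb E\sum_\eta f(X,\eta)\frac{b_V(\eta)}{b_V(X)}
\ \ge\ \mathbb E\left[\frac{f(X,Y)}{P_V(Y)}\cdot\frac{b_V(Y)}{b_V(X)}\right]
\ \ge\ \exp\left(\mathbb E\ln\frac{f(X,Y)}{P_V(Y)}\right). \tag{6.1}
$$

The first step discards the scenarios with $P_V(\eta)=0$. The second uses Jensen's inequality and $\mathbb E\ln b_V(Y)=\mathbb E\ln b_V(X)$.

Define the posterior distribution and the prediction

$$\pi_t(j)=\Pr[V=j\mid X_{[t]},Y_{[t-1]}]\ \propto\ p_t(j)P_j(Y_{[t-1]}),\qquad g_t=\sum_j\pi_t(j)P_j(\cdot\mid Y_{[t-1]}).$$

Then $g_t$ is the conditional law of $Y_t$ given $(X_{[t]},Y_{[t-1]})$. The square root in Theorem 6.1 comes from the next lemma. We write $H$ for entropy and $I$ for mutual information, using natural logarithms (see [9]).

**Lemma 6.2** $\displaystyle\mathbb E\ln\frac{\prod_{t=1}^Tg_t(Y_t)}{P_V(Y)}\ge-\frac12\ln m.$

PROOF. Let $h_t=H(Y_t\mid X_{[t]},Y_{[t-1]})$. The left side equals $H(Y\mid V)-\sum_th_t$. By the symmetry between $X$ and $Y$, and because conditioning reduces entropy,

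$$H(X_t\mid X_{[t-1]},Y_{[t-1]})=H(Y_t\mid X_{[t-1]},Y_{[t-1]})\ge h_t.$$

The chain rule in the order $X_1,Y_1,X_2,Y_2,\dots$ now gives

$$2\sum_th_t\le H(X,Y)\le H(V)+2H(Y\mid V).$$

The claim follows from $H(V)\le\ln m$. □

Consider the walk that draws $J_t$ from $\pi_t$, evaluated at $(\xi_{[t]},\eta_{[t-1]})$. Let $f(\xi,\eta)$ be the probability that it outputs $\eta$ on input $\xi$. On the support of $(X,Y)$, we have $f=\prod_tg_t$. By (6.1) and Lemma 6.2, the expected ratio $b_V(\eta)/b_V(X)$ is at least $1/\sqrt m$. By Lemma 6.1, some map of size at most $m^T$ does at least as well. □

### 6.3 Proof of Proposition 6.1(b).

The preceding walk may change its guide at every stage. We modify it to ignore small changes in $p_t$. Let

$$\Lambda=\lceil\ln m\rceil,\qquad\varepsilon=\frac1{6\sqrt\Lambda},\qquad\theta=\frac1{1008\Lambda^2}.$$

Set $\hat p_0=p_0$. At time $t\ge1$, item $j$ is *refreshed* if

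$$p_t(j)\notin\big[(1-\varepsilon)\hat p_{t-1}(j),\ (1+\varepsilon)\hat p_{t-1}(j)\big].$$

Set $\hat p_t(j)=p_t(j)$ for refreshed items, and $\hat p_t(j)=\hat p_{t-1}(j)$ for the others. As functions of $(\xi_{[t]},\eta_{[t-1]})$, define the probability distributions

$$\hat\pi_t^-(j)\propto\hat p_{t-1}(j)P_j(\eta_{[t-1]}),\qquad\hat\pi_t(j)\propto\hat p_t(j)P_j(\eta_{[t-1]}),\qquad\hat g_t=\sum_j\hat\pi_t(j)P_j(\cdot\mid\eta_{[t-1]}).$$

The first formula is also used for $t=T+1$. Let $\Delta_t=\frac12\|\hat\pi_t-\hat\pi_t^-\|_1$. We prove the following estimates in Appendix A.

**Lemma 6.3** *With all quantities evaluated at $(X,Y)$,*
$$\sum_{t=1}^T\mathbb E\ln\frac{g_t(Y_t)}{\hat g_t(Y_t)}\le\frac12,\qquad\sum_{t=1}^T\mathbb E\,\Delta_t\le504\Lambda^2.$$

At time $t$, write $u=\hat\pi_t^-$, $v=\hat\pi_t$, and $\gamma_t=1/(1+\theta\Delta_t)$. The new walk keeps its current guide $j$ with probability $\gamma_t\min\{1,v_j/u_j\}$. Otherwise it *redraws* the guide from the distribution $(v-u)_+/\Delta_t$. No redraw occurs when $\Delta_t=0$.

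Let $D_t$ be the number of redraws up to time $t$. We claim that, for $(\xi,\eta)$ in the support of $(X,Y)$, the walk on input $\xi$ satisfies

$$\mathbb E\Big[(1+\theta)^{-D_t}\,;\ \text{the output begins with }\eta_{[t]},\ J_t=j\Big]=\hat\pi_{t+1}^-(j)\prod_{\tau=1}^t\gamma_\tau\,\hat g_\tau(\eta_\tau). \tag{6.2}$$

For $t=0$, both sides equal $p_0(j)$. Suppose (6.2) holds at time $t-1$, so that the discounted mass of guide $j$ is $Cu_j$ for a constant $C$. The mass that keeps guide $j$ is $C\gamma_t\min\{u_j,v_j\}$. The total mass that redraws is

$$C\big(1-\gamma_t(1-\Delta_t)\big)=C\gamma_t(1+\theta)\Delta_t.$$

After the additional discount $1/(1+\theta)$, the redraws contribute $C\gamma_t(v_j-u_j)_+$ to guide $j$. Its total mass is thus $C\gamma_tv_j$. Drawing $\eta_t$ multiplies this by $P_j(\eta_t\mid\eta_{[t-1]})$, and

$$v_jP_j(\eta_t\mid\eta_{[t-1]})=\hat g_t(\eta_t)\,\hat\pi_{t+1}^-(j).$$

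This proves (6.2).

Apply (6.1) with $f(\xi,\eta)$ equal to the discounted probability of the output $\eta$. By (6.2), $f=\prod_t\gamma_t\hat g_t$ on the support of $(X,Y)$. Since $\ln\gamma_t\ge-\theta\Delta_t$, Lemmas 6.2 and 6.3 show that the output $\eta$ on input $X$ satisfies

$$\mathbb E\left[(1+\theta)^{-D_T}\frac{b_V(\eta)}{b_V(X)}\right]\ge\exp\Big(-\tfrac12\ln m-\tfrac12-504\Lambda^2\theta\Big)=\frac{\exp(-1)}{\sqrt m}.$$

The ratio $b_V(\eta)/b_V(X)$ is at most $m$, by the definition of $\Omega$. For $r=5000\Lambda^3$, we have $(1+\theta)^r\ge\exp(4.9\Lambda)\ge29m^{3/2}$. Hence the runs with $D_T>r$ contribute at most $1/(29\sqrt m)$.

Finally, modify the walk so that it keeps its guide after the $r$th redraw. Runs with $D_T\le r$ are unaffected. The modified walk therefore has expected ratio at least

$$\frac{\exp(-1)-1/29}{\sqrt m}\ge\frac1{3\sqrt m}.$$

Lemma 6.1 completes the proof. □

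### 6.4 Convex sets and uncertainty networks.

**Theorem 6.2** *Theorem 6.1 also holds for convex sets and uncertainty networks, with the blending factors doubled. In the size bounds, $|\mathcal U|$ is replaced by $(d^{3/2}+2)^d$ for a convex set in $\mathbb R^d$, and by $\prod_{t=1}^T\big(N_t(m^{3/2}+2)^m\big)$ for a network.*

PROOF. It suffices to find a nonanticipative map $\varphi$ of the stated size with $b(\varphi(\xi))\ge b(\xi)/2$. Indeed, if $w$ is a blending of the finite set $\varphi(\mathcal U)$, then $2w_\eta(\varphi(\xi))$ is a blending of $\mathcal U$.

Let $\mathcal U$ be convex and not a single point. Order its coordinates by time, and delete each coordinate that is an affine function of the preceding ones on $\mathcal U$. We may thus assume that $\mathcal U$ is full-dimensional. By John's theorem [16], $\mathcal U$ contains an ellipsoid whose dilation by $d$ about its center contains $\mathcal U$. A Cholesky factorization gives a lower triangular affine change of variables that takes this ellipsoid to the unit ball $B$. Both this change and its inverse are nonanticipative, so we may assume $B\subseteq\mathcal U\subseteq dB$.

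Define $\varphi(\xi)$ by rounding each coordinate of $\xi/2$ to a nearest multiple of $1/\sqrt d$. Then $\varphi(\xi)=(\xi+\zeta)/2$ for some $\zeta\in B\subseteq\mathcal U$. Hence $\varphi(\xi)\in\mathcal U$ and $b(\varphi(\xi))\ge b(\xi)/2$. Each coordinate takes at most $d^{3/2}+2$ values.

For a network, keep the node labels and apply this rounding separately to the convex set at each node. □

### 6.5 Tightness of the exponent.

**Proposition 6.2** *Let $K=2$, $m=k^2$, $b(\xi)=\xi$, and $\mathcal U=\{\xi\in[0,1]^m:\mathbf 1^\top\xi\le k\}$. For every nonempty finite $S\subseteq\mathcal U$, there is an instance with $z(\mathcal U)=\sqrt m$ and $z(S)\le2\lceil\ln(4|S|)\rceil$.*

PROOF. Let $L=\lceil\ln(4|S|)\rceil$. By Lemma 2.2 and a union bound, some $k$-subset $R$ satisfies $\eta(R)\le2L$ for all $\eta\in S$. Minimize $\sum_{i\in R}y_i$ subject to $y\ge\xi$ and $y\ge0$, with $y$ chosen in the second stage. □

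## 7. Conclusions.

For multi-stage adaptive problems with nonnegative right-hand sides and convex uncertainty, the worst-case ratio of affine policies is of order $\min\{1/s,m^{1-1/K}\}$. For fixed $K$, the exponent $1-1/K$ is also the threshold for polynomial-time oracle algorithms. Small scenario trees nevertheless achieve the two-stage factor $O(\sqrt m)$ for every horizon. In the oracle model, the obstacle to this better factor is finding the scenarios.

Two questions remain open. We do not know whether Theorem 5.1 has an NP-hardness counterpart for explicitly given instances. We also do not know whether the size in Theorem 6.1(b) can be made polynomial in $m$ and $K$ simultaneously. Expected-cost objectives and integer decisions, both considered in [7], are not covered by our results.

## Appendix A. Proof of Lemma 6.3.

Let $\pi_t^-(j)=\Pr[V=j\mid X_{[t-1]},Y_{[t-1]}]$, and let $\mathrm{KL}$ denote relative entropy. The distributions $\pi_1^-,\pi_1,\pi_2^-,\pi_2,\dots$ are the successive posteriors of $V$ as $X_1,Y_1,X_2,\dots$ are revealed. By the chain rule,

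$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\pi_t\,\|\,\pi_t^-)+\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\pi_{t+1}^-\,\|\,\pi_t)=I(V;X,Y)\le\Lambda. \tag{A.1}$$

By construction, $(1-\varepsilon)\hat p_t\le p_t\le(1+\varepsilon)\hat p_t$. Since $\varepsilon\le1/6$, normalizing gives

$$|\hat\pi_t(j)-\pi_t(j)|\le3\varepsilon\,\pi_t(j),\qquad|\hat\pi_t^-(j)-\pi_t^-(j)|\le3\varepsilon\,\pi_t^-(j). \tag{A.2}$$

### A.1 The prediction loss.

Write $\hat\pi_t(j)=(1+h_j)\pi_t(j)$, where $|h_j|\le3\varepsilon$ and $\sum_j\pi_t(j)h_j=0$. By Bayes' rule,

$$Z_t:=\frac{\hat g_t(Y_t)}{g_t(Y_t)}-1=\sum_j\pi_{t+1}^-(j)\,h_j=\sum_j\big(\pi_{t+1}^-(j)-\pi_t(j)\big)h_j.$$

Thus $|Z_t|\le1/2$, and $Z_t$ has mean zero given $(X_{[t]},Y_{[t-1]})$. Pinsker's inequality gives

$$Z_t^2\le9\varepsilon^2\|\pi_{t+1}^--\pi_t\|_1^2\le18\varepsilon^2\,\mathrm{KL}(\pi_{t+1}^-\,\|\,\pi_t).$$

We have $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By (A.1), the total prediction loss is therefore at most $18\varepsilon^2\Lambda=1/2$.

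### A.2 The total variation.

Let $F_t$ be the set of items refreshed at time $t$. It is determined by $X_{[t]}$. We first bound the expected number of refreshes of $V$.

Condition on $V=j$. Then $1/p_t(j)$ is a supermartingale, because

$$\frac{p_{t-1}(j)}{p_t(j)}=\frac{P(X_t\mid X_{[t-1]})}{P_j(X_t\mid X_{[t-1]})},$$

where $P$ is the unconditional law of $X$. Let $\tau_0=0$. For $l\in[T]$, let $\tau_l$ be the time of the $l$th refresh of $j$, or $T$ if there is none. In particular, $\tau_T=T$. Put $W_l=p_{\tau_{l-1}}(j)/p_{\tau_l}(j)$. Optional stopping gives $\mathbb E[W_l\mid V=j]\le1$.

The function $\psi(w)=w-1-\ln w$ is nonnegative. If the $l$th refresh occurs, then $1/W_l\notin[1-\varepsilon,1+\varepsilon]$, which implies $\psi(W_l)\ge\varepsilon^2/3$. Therefore

$$\frac{\varepsilon^2}3\sum_t\Pr[j\in F_t\mid V=j]\le\sum_l\mathbb E[\psi(W_l)\mid V=j]\le\mathbb E\Big[\ln\frac{p_T(j)}{p_0(j)}\,\Big|\,V=j\Big]\le\ln\frac1{p_0(j)}.$$

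Averaging over $j$, we obtain

$$\sum_t\mathbb E\,\pi_t(F_t)=\sum_t\Pr[V\in F_t]\le\frac{3H(V)}{\varepsilon^2}\le108\Lambda^2. \tag{A.3}$$

Before normalization, $\hat\pi_t^-$ and $\hat\pi_t$ agree outside $F_t$. Together with (A.2), this gives

$$\Delta_t\le\max\{\hat\pi_t^-(F_t),\hat\pi_t(F_t)\}\le\tfrac32\big(\pi_t^-(F_t)+\pi_t(F_t)\big).$$

By the triangle inequality in $\ell_2$,

$$\sqrt{\pi_t^-(F_t)}\le\sqrt{\pi_t(F_t)}+\Big\|\sqrt{\pi_t}-\sqrt{\pi_t^-}\Big\|_2.$$

The square of the last norm is at most $\mathrm{KL}(\pi_t\,\|\,\pi_t^-)$, by the standard comparison between Hellinger distance and relative entropy. Hence $\pi_t^-(F_t)\le2\pi_t(F_t)+2\,\mathrm{KL}(\pi_t\,\|\,\pi_t^-)$. Using (A.1) and (A.3), we conclude that

$$\sum_t\mathbb E\,\Delta_t\le\tfrac32\big(3\cdot108\Lambda^2+2\Lambda\big)\le504\Lambda^2.\qquad\square$$
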